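\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RFB}{R^{\mathrm{FB}}}
\newcommand{\RBO}{R^{\mathrm{BO}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\title{Finite Sample Oracle Inequalities for Fully Bayesian Global-Local Shrinkage Priors in Regression with Arbitrary Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the in-sample prediction risk of the full Bayes posterior mean under one-group global-local shrinkage priors, in Gaussian linear regression with known error variance. The design has $p$ standardized columns and is otherwise arbitrary. The likelihood is not tempered and the prior on the global parameter is not truncated. Our upper bounds hold for every sample size and every $p$. For the horseshoe with a half-Cauchy hyperprior they are as follows.

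At every fixed mean vector, the posterior mean satisfies an oracle inequality with leading constant one, in terms of the sorted $\ell_1$ norm with weights $\sqrt{2\log(p/k)}+C$. If the linear model is correct, the risk is at most one plus this norm of the true coefficients. No estimator improves the latter bound by a constant factor over all designs.

If the coefficients are independent centred normal variables with arbitrary unknown variances, the Bayes risk is at most $1+0.484\,D\{\log(p/D)+2\log\sigma+C\}$. Here $D$ is the risk of the oracle who knows all the variances, and $\sigma$ measures the signal strength. No estimator satisfies this bound with $0.427$ in place of $0.484$. It follows that, on every design and for every two-groups prior with a centred normal slab, the horseshoe attains the risk of the Bayes Oracle up to an additive constant and a factor logarithmic in $p$ and the slab variance.

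Bounds of the same form hold whenever the local scale has a polynomial tail and its logarithm has a log-concave density, with larger logarithmic terms for the lighter tails. This covers the horseshoe+, three parameter beta normal, generalized double Pareto and Student priors.
\end{abstract}

\section{Introduction}

Regression problems with many strongly correlated predictors are common in genetics, signal processing and econometrics, and continuous shrinkage priors are routinely used for them. We consider the model
\begin{equation}\label{model}
Y=\mu+\epsilon,\qquad \epsilon\sim\mathcal N_n(0,I_n),
\end{equation}
where the unknown $\mu\in\R^n$ is to be approximated by $X\beta$. The known $n\times p$ matrix $X$ has columns $x_1,\dots,x_p$ of unit Euclidean norm. We assume nothing else about it, so $p$ may exceed $n$ and columns may be repeated. The case $X=I_n$ is the normal means model.

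The classical Bayesian description of a sparse $\beta$ is the two-groups prior
\begin{equation}\label{twogroups}
\beta_j\mid\nu\ \stackrel{ind}{\sim}\ (1-\nu_j)\delta_0+\nu_j\,\mathcal N(0,\psi^2),\qquad j=1,\dots,p,
\end{equation}
where $\nu\in\{0,1\}^p$ is random. The Bayes rule which knows $\psi$ and the law of $\nu$ is called the Bayes Oracle. A one-group global-local prior has instead the form
\begin{equation}\label{prior}
\beta_j\mid\lambda_j,\tau\ \stackrel{ind}{\sim}\ \mathcal N(0,\lambda_j^2\tau^2),\qquad \lambda_j^2\stackrel{iid}{\sim}\pi_1,\qquad \tau\sim\pi_2,
\end{equation}
with $\tau$ independent of the $\lambda_j$. The horseshoe of \citet{cps} gives $\lambda_j$ and $\tau$ half-Cauchy distributions. We combine \eqref{prior} with the likelihood $\mathcal N_n(X\beta,I_n)$ and study
\[
\hmu=\E(X\beta\mid Y),\qquad R(\mu)=\E_\mu\|\hmu-\mu\|^2 .
\]
The basic question about \eqref{prior} is how much is lost by using it when the truth is sparse, or is generated from \eqref{twogroups}.

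For normal means much is known. Optimality results for suitably chosen or estimated $\tau$ were obtained by \citet{datta}, \citet{vdp14} and \citet{gc}, the testing results being formulated in the Bayes Oracle framework of \citet{bogdan11}. \citet{vdp17} treated the horseshoe with a hyperprior on $[1/n,1]$. \citet{pc}, whose paper is our starting point, extended the resulting near-minimax contraction to a class of three parameter beta normal priors, with $\tau$ restricted to $[1/n,1/\log n]$. They also compared a full Bayes testing rule with the Bayes Oracle, with $\tau$ confined to a shrinking interval. Recently \citet{wakayama} proved sharp asymptotic minimaxity of the hierarchical horseshoe for orthogonal designs, under polynomial sparsity and with unknown error variance. These full Bayes analyses either confine $\tau$ or locate its posterior, and they use the factorization of the likelihood of $\tau$ over coordinates. For a general design there is no such factorization.

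Outside the orthogonal case, \citet{songliang} obtained nearly optimal contraction with a deterministic, polynomially small $\tau$. \citet{bhadra19} placed the horseshoe on principal components and asked whether its prediction risk is optimal. Sparsity bounds for arbitrary designs are known for point mass priors \citep{csv} and for exponential weights \citep{dt,rt}, which temper the likelihood and use a prescribed prior scale. To our knowledge, no oracle inequality for arbitrary designs has been published for the ordinary posterior mean under the hierarchical horseshoe.

We prove such inequalities for a broad class of priors, and describe them here for the horseshoe. Let $\|\beta\|_*=\sum_kt_k|\beta|_{(k)}$, where $|\beta|_{(k)}$ is the $k$th largest absolute coordinate and $t_k=\sqrt{2\log(p/k)}+C_0$ for an absolute constant $C_0$. Theorem~\ref{thm-fixed} states that, for all $n$, $p$, $X$, $\beta$ and $\mu$,
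\[
R(X\beta)\le\|\beta\|_*+1,\qquad
R(\mu)\le\min_{\beta}\big\{\|\mu-X\beta\|^2+2\|\beta\|_*\big\}+2 .
\]
The second bound has the form of the assumption-free oracle inequality for the Lasso \citep{klt}, with the $\ell_1$ norm replaced by the sorted norm of SLOPE \citep{slope,blt}.

We then turn to random coefficients. Theorem~\ref{thm-ideal} compares $\hmu$ with an oracle who is told the variance of every coefficient. It implies that, for every design, every $\psi$ and every law of $\nu$ in \eqref{twogroups}, the Bayes risks $\RFB$ of the horseshoe and $\RBO$ of the Bayes Oracle satisfy
\begin{equation}\label{headline}
\RFB\le2+\RBO\Big\{\log p+\tfrac12\log(1+\psi^2)+C\Big\}.
\end{equation}
Both risks refer to the same design. Thus, when collinearity makes the problem much easier than the number of signals suggests, the horseshoe benefits as well. Theorem~\ref{thm-smooth} treats an arbitrary $q$-sparse vector whose magnitudes are randomly perturbed by a fixed relative amount. It gives the rate $q\log(p/q)$, plus the logarithms of the magnitudes, on every design. Theorem~\ref{thm-lower} gives lower bounds valid for all estimators.

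The proofs never locate the posterior of $\tau$. We integrate the score of $\tau$ by parts, once with a constant weight and once with a weight that grows as $\tau$ decreases. The first calculation shows that the risk equals the inner product of $\mu$ with $\mu-\E_\mu\hmu$, up to a bounded error. The second bounds how fast the marginal likelihood can change along the columns of $X$, for every data set. It builds on the monotonicity of the one-coordinate score, which was found by \citet{vdp17} for the horseshoe and by \citet{pc} for three parameter beta normal priors.

Section~\ref{sec-fixed} gives the assumptions, the results for a fixed mean and the two main lemmas. Section~\ref{sec-bayes} gives the results for random coefficients and the lower bounds. Section~\ref{sec-end} discusses what remains open. Most proofs are in the Appendix.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $z_+$, $z_-$ for the positive and negative parts of $z$. For $S\subseteq\{1,\dots,p\}$, the vector $\beta_S$ agrees with $\beta$ on $S$ and is zero elsewhere. The densities of $\mathcal N(0,1)$, $\mathcal N(0,V)$ and $\mathcal N_n(0,I_n)$ are $\phi$, $\phi(\cdot\,;V)$ and $\phi_n$. We put $\theta=X\beta$, and $m(y)=\E\,\phi_n(y-\theta)$ is the marginal density under \eqref{prior}. Terms of the form $z\log z$ are zero at $z=0$. The positive constants $c$ and $C$ may change from line to line. They depend only on $f$, $A$ and $\delta$ in the assumptions below, and never on $n$, $p$, $X$, the data or the true parameter.

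\section{Oracle inequalities for the full Bayes estimate under an arbitrary design}\label{sec-fixed}

We make the following assumptions on the prior \eqref{prior}.

\medskip\noindent\textbf{Assumption 1.} The variable $\log\lambda_j$ has a positive log-concave density $f$ on $\R$. The non-decreasing function $h=-(\log f)'$, taken as a right derivative, satisfies $h(v)\to2a$ as $v\to\infty$, for some $a\in(0,\infty)$.

\medskip\noindent\textbf{Assumption 2.} The variable $u=\log\tau$ has a positive, continuously differentiable density $g$. There are $A\ge1$ and $\delta\in(0,1)$ such that $|g'/g|\le A$ on $\R$, and $g'(u)/g(u)\ge\delta$ whenever $e^u\le\delta$.

\medskip
In the representation $\pi_1(t)=Kt^{-a-1}L(t)$ used by \citet{gc} and \citet{pc}, Assumption 1 says that $L$ is slowly varying and $\log L(e^v)$ is concave in $v$. We add this concavity but do not require $L$ to be bounded. The assumption holds for the three parameter beta normal priors, where $f(v)\propto e^{2\alpha v}(1+e^{2v})^{-\alpha-a}$, and for Student priors, where $f(v)\propto\exp(-2av-be^{-2v})$. Since convolution preserves log-concavity, it also holds for the generalized double Pareto priors \citep{adl} and the horseshoe+ \citep{bhadra17}. The horseshoe and the horseshoe+ have $a=1/2$.

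For a half-Cauchy prior on $\tau$ with scale $s\ge1$ we have $g'/g=(s^2-\tau^2)/(s^2+\tau^2)$. So Assumption 2 holds with $A=1$ and $\delta=1/2$. The choice $s=\sqrt n$ corresponds to the standard half-Cauchy prior when the columns are normalized to length $\sqrt n$.

Throughout, we put
\begin{equation}\label{pa}
d=1+2a,\qquad
p_a=\begin{cases}p,&a<1,\\ p\log(ep),&a=1,\\ p^a,&a>1.\end{cases}
\end{equation}

\subsection{Risk at a fixed mean vector}

With the constant $C_0$ of Corollary~\ref{cor-res} below, which depends only on $f$, $A$ and $\delta$, define
\begin{equation}\label{tk}
t_k=\sqrt{2\log(p_a/k)}+C_0,\qquad \|\beta\|_*=\sum_{k=1}^pt_k|\beta|_{(k)} .
\end{equation}
For non-empty $S$, let $\gamma_S=\inf\{\|Xb\|:b\in\R^p,\ \|b_S\|=1\}$.

\begin{theorem}\label{thm-fixed}
Suppose that $Y$ follows \eqref{model}, the columns of $X$ have unit norm, and the prior \eqref{prior} satisfies Assumptions 1 and 2. Then for all $\beta\in\R^p$ and $\mu\in\R^n$,
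\begin{align}
R(X\beta)&\le\|\beta\|_*+A,\label{fixed-a}\\
R(\mu)&\le\|\mu-X\beta\|^2+2\|\beta\|_*+2A.\label{fixed-b}
\end{align}
If, in addition, $S$ has $q\ge1$ elements and $\gamma_S>0$, then
\begin{equation}\label{fixed-c}
R(\mu)\le\|\mu-X\beta\|^2+2\|\beta_{S^c}\|_*+\frac{q(t_q+3)^2}{\gamma_S^2}+4aq+2A .
\end{equation}
\end{theorem}

The proof is given in the Appendix.

\begin{remark}
We always have $\|\beta\|_*\le t_1\sum_j|\beta_j|$. For $a<1$ we also have $\sum_kt_k^2\le Cp$, so that $\|\beta\|_*\le C\sqrt p\,\|\beta\|$. Thus \eqref{fixed-b} contains bounds of both the Lasso and the ridge type. At $\beta=0$, inequality \eqref{fixed-a} says that the horseshoe has risk at most one on pure noise, however many predictors it is offered.
\end{remark}

\begin{remark}
The bound \eqref{fixed-c} does not depend on the size of $\beta_S$. It requires $\beta_S$ to be identifiable, which holds if $X$ has full column rank and typically fails if $p>n$. For $X=I_n$ and $a<1$ it bounds the risk at every $q$-sparse vector by $(2+o(1))\,q\log(n/q)$ as $q/n\to0$. This is the minimax risk found by \citet{djhs}.
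\end{remark}

\subsection{Two consequences of learning the global parameter}

Our first lemma uses nothing about the local scales.

\begin{lemma}\label{lem-id}
Under Assumption 2, let $\bar g(y)=\E\{g'(u)/g(u)\mid y\}$, so that $|\bar g|\le A$. Then for every $\mu\in\R^n$,
\begin{equation}\label{identity}
\E_\mu\ip{\hmu}{\hmu-\mu}=\E_\mu\bar g(Y),\qquad
R(\mu)=\ip{\mu}{\mu-\E_\mu\hmu}+\E_\mu\bar g(Y).
\end{equation}
\end{lemma}

\begin{proof}
Differentiation under the integral gives the standard formulas
\begin{equation}\label{tweedie}
\nabla\log m(y)=\hmu(y)-y,\qquad \nabla\hmu(y)=\Cov(\theta\mid y).
\end{equation}
Some ball has positive prior probability for $\theta$, so $|\log m(y)|$ grows at most quadratically in $\|y\|$. By Jensen's inequality,
\[
\exp\big\{\tfrac12\E(\|y-\theta\|^2\mid y)\big\}\le(2\pi)^{-n/2}/m(y).
\]
Hence $\hmu$ and $\nabla\hmu$ grow at most polynomially. This justifies the Gaussian integrations by parts here and later.

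Write $\theta=e^u\zeta$, where $\zeta$ is independent of $u$ under the prior. Then
\[
\frac{\partial}{\partial u}\phi_n(y-e^u\zeta)=\ip{\theta}{y-\theta}\,\phi_n(y-\theta),
\]
which is a bounded function of $\theta$ for fixed $y$. Both $g$ and $g'$ are integrable, so $g$ vanishes at $\pm\infty$. Integrating by parts in $u$ and then averaging over $\zeta$ gives $\E(\ip{\theta}{y-\theta}\mid y)=-\bar g(y)$. By \eqref{tweedie} this reads
\begin{equation}\label{div}
\dv\hmu(y)=\ip{\hmu(y)}{y-\hmu(y)}+\bar g(y).
\end{equation}
The identity of \citet{stein} gives $\E_\mu\dv\hmu(Y)=\E_\mu\ip{\hmu}{Y-\mu}$, and the first assertion follows. For the second, use $\|\hmu-\mu\|^2=\ip{\hmu}{\hmu-\mu}+\ip{\mu}{\mu-\hmu}$.
\end{proof}

\begin{remark}
A posterior mean is orthogonal to its error on average over its own prior. Lemma~\ref{lem-id} says that a learned global scale makes this true, up to $A$, at every fixed $\mu$. It is related to the formula of \citet{verdu} for mismatched estimation: under a nearly scale invariant prior, rescaling the truth has almost the same effect as changing the noise level.

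If $\epsilon\sim\mathcal N_n(0,\Gamma)$ with $\Gamma\preceq I_n$, then $\E\ip{\hmu}{\epsilon}=\E\tr\{\Gamma\Cov(\theta\mid Y)\}\le\E\dv\hmu$. Both parts of \eqref{identity} then hold with ``$\le$'', and the proofs of \eqref{fixed-a} and \eqref{fixed-b} apply unchanged.
\end{remark}

Define the residual correlations $r_j(y)=x_j^\top\{y-\hmu(y)\}$. Since $\mu-\E_\mu\hmu=\E_\mu(Y-\hmu)$, Lemma~\ref{lem-id} gives
\begin{equation}\label{basic}
R(X\beta)\le A+\sum_{j=1}^p\beta_j\,\E_{X\beta}\,r_j(Y).
\end{equation}
The zero coefficients do not appear on the right. It is therefore enough to limit how much the posterior can shrink. For this purpose let
\begin{equation}\label{Hj}
H_j(y)=\sup_{t\in\R}\frac{m(y-tx_j)}{(1+|t|)^d\,m(y)} .
\end{equation}
The next lemma, an inequality of Harnack type, is the main technical result of the paper. Its proof is in the Appendix.

\begin{lemma}\label{lem-H}
Under Assumptions 1 and 2, for every $X$ with columns of unit norm and every $y\in\R^n$,
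\[
\sum_{j=1}^pH_j(y)\le Cp_a .
\]
\end{lemma}

\begin{corollary}\label{cor-res}
In the setting of Lemma~\ref{lem-H}, there is a constant $C_0$, depending only on $f$, $A$ and $\delta$, such that $|r(y)|_{(k)}\le\sqrt{2\log(p_a/k)}+C_0$ for all $y$ and all $k\le p$. Consequently $\ip{\beta}{r(y)}\le\|\beta\|_*$ for all $\beta$.
\end{corollary}

\begin{proof}
By Jensen's inequality,
\[
\frac{m(y-tx_j)}{m(y)}=\E\big\{e^{tx_j^\top(y-\theta)-t^2/2}\mid y\big\}\ge e^{tr_j-t^2/2}.
\]
Taking $t=r_j$ gives $\log H_j\ge r_j^2/2-d|r_j|$. By Lemma~\ref{lem-H}, fewer than $k$ indices have $H_j>Cp_a/k$. All other indices satisfy $|r_j|\le d+\{2\log(Cp_a/k)+d^2\}^{1/2}$, which proves the first claim. The second follows from the rearrangement inequality.
\end{proof}

\section{Comparison of the full Bayes estimate with the Bayes Oracle}\label{sec-bayes}

In this section $\mu=X\beta^0$, where $\beta^0$ is random and independent of $\epsilon$. The estimate $\hmu$ is still computed from \eqref{prior}, and its Bayes risk is $\RFB=\E\|\hmu-X\beta^0\|^2$.

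\subsection{Coefficients with unknown variances}

Suppose that
\begin{equation}\label{gauss}
\beta_j^0\stackrel{ind}{\sim}\mathcal N(0,\psi_j^2),\qquad j=1,\dots,p,
\end{equation}
for arbitrary numbers $\psi_j\ge0$. Then $Y\sim\mathcal N_n(0,V)$ with $V=I_n+\sum_j\psi_j^2x_jx_j^\top$. An oracle who knows all the $\psi_j$ uses the generalized ridge estimate $(I_n-V^{-1})Y$, whose risk is $D=\tr(I_n-V^{-1})$. Put
\[
\sigma_j=(x_j^\top V^{-1}x_j)^{-1/2},\qquad \sigma=\max_j\sigma_j,\qquad \ell_j=\psi_j^2/\sigma_j^2 .
\]
The $\ell_j$ are the ridge leverage scores, and $\sum_j\ell_j=D$. From $V\succeq I_n+\psi_j^2x_jx_j^\top$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{sigma}
1+\psi_j^2\le\sigma_j^2\le x_j^\top Vx_j=1+\sum_k\psi_k^2(x_j^\top x_k)^2 .
\end{equation}
In particular $\sigma_j\ge1$ and $\ell_j\le1$. Let $c_*=\sqrt{2/(\pi e)}=0.4839\ldots$

\begin{theorem}\label{thm-ideal}
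Suppose that the columns of $X$ have unit norm, the prior \eqref{prior} satisfies Assumptions 1 and 2, and $\beta^0$ follows \eqref{gauss}. Then
\begin{align}
\RFB&\le A+c_*\sum_{j:\ell_j>0}\ell_j\Big\{\log\frac{p_a\ell_j}{D}+d\log\sigma_j+C\Big\}\label{ideal-a}\\
&\le A+c_*D\Big\{\log\frac{p_a}{D}+d\log\sigma+C\Big\}.\label{ideal-b}
\end{align}
\end{theorem}

\begin{remark}
Theorem~\ref{thm-ideal} is in the spirit of the ideal adaptation of \citet{dj} and the risk inflation of \citet{fg}. Those authors compare thresholding or subset selection with an oracle who knows which variables to keep, at a fixed parameter. Here the oracle knows the best amount of shrinkage for each variable, and risks are averaged over \eqref{gauss}. For $a<1$, the first logarithm in \eqref{ideal-a} measures how unevenly the leverage is spread over the predictors. It vanishes when all the $\ell_j$ are equal.
\end{remark}

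Let $\rho=\max_j\sum_k(x_j^\top x_k)^2$, so that $1\le\rho\le p$.

\begin{corollary}\label{cor-BO}
In the setting of Theorem~\ref{thm-ideal}, let $(\psi_1,\dots,\psi_p)$ have any joint distribution on $[0,\psi]^p$, and let \eqref{gauss} hold conditionally on this vector. Let $\RBO$ be the smallest Bayes risk for estimating $X\beta^0$ under the resulting prior. Then
\[
\RFB\le A+c_*\RBO\Big\{\log\frac{p_a}{\RBO}+\big(a+\tfrac12\big)\log(1+\psi^2\rho)+C\Big\}.
\]
In particular this holds for the two-groups prior \eqref{twogroups} with any law of $\nu$. For the horseshoe with a standard half-Cauchy hyperprior it implies \eqref{headline}.
\end{corollary}

\subsection{Sparse vectors with arbitrary support and signs}

Under \eqref{gauss} the signs are random, which limits cancellation between correlated columns. The next result allows any support and any signs. Only the magnitudes are perturbed.

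\begin{theorem}\label{thm-smooth}
Suppose that the columns of $X$ have unit norm and the prior \eqref{prior} satisfies Assumptions 1 and 2. Let $b\in\R^p$ have support $S$ of size $q\ge1$, and let $0<s\le1$. If $\beta^0_j=b_je^{s\xi_j}$ with independent standard normal $\xi_j$, then
\[
\RFB\le A+\frac1{s\sqrt{2\pi}}\sum_{j\in S}\Big\{\log\frac{p_a}{q}+d\log(1+|b_j|)+C\Big\}.
\]
\end{theorem}

\subsection{Lower bounds}

Let $c_{**}=P(\chi^2_3\le2)=0.4275\ldots$

\begin{theorem}\label{thm-lower}
Let $a<1$, $X=I_p$ and $p=qN$, where $q$ and $N$ are positive integers. Let $\widetilde\mu$ be any estimator. The following hold as $N\to\infty$, uniformly in $q$ and $\widetilde\mu$.

(i) There is a $q$-sparse $\beta$ with $\|\beta\|_*=(2+o(1))\,q\log N$ and
\[
\E_\beta\|\widetilde\mu-\beta\|^2\ge(1-o(1))\|\beta\|_* .
\]

(ii) There are variances $\psi_j^2$, of which $q$ equal $\log N$ and the rest are zero, such that under \eqref{gauss}
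\[
\E\|\widetilde\mu-\beta^0\|^2\ge(c_{**}-o(1))\,D\log(p/D).
\]
\end{theorem}

In (ii) we have $D=(1+o(1))q$ and $\sigma^2=1+\log N$, so the right side of \eqref{ideal-b} is $(c_*+o(1))D\log(p/D)$. Hence, for $a<1$, the leading constant in \eqref{fixed-a} is the best that any estimator can achieve over all designs, and the one in \eqref{ideal-b} is within a factor $1.14$ of the best.

\section{Concluding remarks}\label{sec-end}

We have shown that, for prediction with known error variance, the posterior mean under a default one-group prior obeys finite sample oracle inequalities on every standardized design. In particular it is within a logarithmic factor and an additive constant of every two-groups Bayes Oracle with a centred normal slab. No truncation of the prior on $\tau$ is needed. The proofs in fact use the freedom of $\tau$ to move, since this is what produces Lemmas~\ref{lem-id} and~\ref{lem-H}.

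Our results concern the posterior mean and in-sample prediction. They make no claim about the spread of the posterior or about testing, and the constants $C$ and $C_0$ have not been optimized. When $\gamma_S=0$, we obtain a sparse rate with logarithmic dependence on the magnitudes only after averaging over them, and we do not claim it at every fixed vector. We have not determined the best constant between $c_{**}$ and $c_*$, whether the term $\log\sigma$ is needed, or whether $p_a$ can be reduced for $a\ge1$. An extension to a prior on the error variance would be of particular practical interest.

\appendix
\section{Appendix}

\subsection{Lemmas related to a single coordinate}

Let $\lambda$ be one local scale, and write $v=\log\lambda$ and $u=\log\tau$. Define
\[
w(\tau)=P(\tau\lambda>1),\qquad \Delta(\tau)=\E\min(1,\tau^2\lambda^2)\ge w(\tau).
\]
Both functions increase continuously from $0$ to $1$. Since $h\le2a$ and $w=\int_0^\infty f(t-u)\,dt$, we have
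\begin{equation}\label{fbasic}
f(v+t)\ge e^{-2at}f(v)\quad(t\ge0),\qquad \frac{dw}{du}=f(-u)\le2aw .
\end{equation}
Let $F$ be the distribution function of $v$. By log-concavity, $f/(1-F)$ is non-decreasing and $f/F$ is non-increasing. Comparing with their values at the median gives $f\ge cF(1-F)$, that is,
\begin{equation}\label{cheeger}
f(-u)\ge c\,w(1-w).
\end{equation}
Also $\E|h(v)|=\int|f'|=2\max f<\infty$.

For $z\in\R$ put
\[
k_\tau(z)=\E\,\phi(z;1+\tau^2\lambda^2),\qquad
k^*_\tau(z)=\E\{\phi(z;1+\tau^2\lambda^2)\mid\tau\lambda>1\}.
\]
Let $P_{z,\tau}$ and $\E_{z,\tau}$ refer to the prior law of $\lambda$ reweighted by $\phi(z;1+\tau^2\lambda^2)/k_\tau(z)$. This is the posterior of $\lambda$ given one normal observation $z$.

\begin{lemma}\label{lem-one}
Under Assumption 1, for all $\tau>0$ and $z,t\in\R$,
\begin{align}
\E_{z,\tau}\,h(v)&\ge c\,P_{z,\tau}(\tau\lambda>1)-C\Delta(\tau),\label{score}\\
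k_\tau(z-t)&\le C(1+|t|)^d\,k_\tau^*(z).\label{shift}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Step-1.} We prove \eqref{score}. Let $\kappa=1/(1+\tau^2\lambda^2)$, so that $\partial\sqrt\kappa/\partial v=-\sqrt\kappa\,(1-\kappa)$. Integration by parts gives
\[
\E_{0,\tau}\,h(v)=-\frac{\E\{\sqrt\kappa\,(1-\kappa)\}}{\E\sqrt\kappa}\ge-\E(1-\kappa)\ge-\Delta(\tau).
\]
The first inequality holds because $\sqrt\kappa$ decreases and $1-\kappa$ increases in $v$.

The law $P_{z,\tau}$ is $P_{0,\tau}$ reweighted by the non-decreasing function $G(v)=e^{z^2(1-\kappa)/2}$. If $v$ and $v'$ are independent under $P_{0,\tau}$, then
\begin{equation}\label{cov}
\E_{z,\tau}h-\E_{0,\tau}h
=\frac{\E_{0,\tau}\big[\{h(v)-h(v')\}\{G(v)-G(v')\}\mathbf 1_{\{v>v'\}}\big]}{\E_{0,\tau}G},
\end{equation}
and the integrand is non-negative. Fix $v_0$ with $h(v_0)\le0$, and then $\tau_0$ with $\tau_0e^{v_0}\le1/2$ and $h(-\log\tau_0)\ge a$. Since $P_{0,\tau}$ reweights the prior by a decreasing function, $P_{0,\tau}(v\le v_0)\ge F(v_0)$ and $P_{0,\tau}(\tau\lambda>1)\le w(\tau)$.

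\textbf{Case-1.} Let $\tau\le\tau_0$ and $|z|\ge2$. On the event $\{v>-u,\ v'\le v_0\}$ we have $h(v)-h(v')\ge a$ and
\[
G(v')\le e^{z^2/8}\le e^{-1/2}e^{z^2/4}\le e^{-1/2}G(v).
\]
So \eqref{cov} is at least $a(1-e^{-1/2})F(v_0)\,P_{z,\tau}(\tau\lambda>1)$, which gives \eqref{score}.

\textbf{Case-2.} Otherwise $P_{z,\tau}(\tau\lambda>1)\le C\Delta(\tau)$. For $\tau>\tau_0$ this follows from $\Delta(\tau)\ge\Delta(\tau_0)$, and for $|z|<2$ from $1\le G\le e^2$. As \eqref{cov} is non-negative, \eqref{score} holds after enlarging $C$.

\textbf{Step-2.} We prove \eqref{shift}. We have
\[
w\,k_\tau^*(z)=\int_1^\infty\phi(z;1+s^2)\,f(\log s-u)\,\frac{ds}s .
\]
For $b,s\ge1$ it holds that $b^2(1+s^2)\le1+4b^2s^2\le4b^2(1+s^2)$, and therefore
\[
\phi(bz;1+4b^2s^2)\ge(2b)^{-1}\phi(z;1+s^2).
\]
Restrict the integral for $k^*_\tau(bz)$ to $(2b,\infty)$, replace $s$ by $2bs$, and use \eqref{fbasic}. This gives $k^*_\tau(bz)\ge(2b)^{-d}k^*_\tau(z)$.

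The function $k_\tau^*$ is even and decreasing in $|z|$, and $k_\tau^*(1)\ge e^{-1/4}k^*_\tau(0)$. With $z_1=\max(1,|z-t|)$ we have $|z|\le(1+|t|)z_1$. Hence
\begin{equation}\label{shiftstar}
k_\tau^*(z-t)\le e^{1/4}k_\tau^*(z_1)\le C(1+|t|)^dk_\tau^*(z).
\end{equation}

It remains to show that $k_\tau\le Ck_\tau^*$. Splitting according to whether $\tau\lambda>1$ gives $k_\tau(z)\le k_\tau^*(z)+(1-w)e^{-z^2/4}$. By \eqref{fbasic} and \eqref{cheeger},
\[
w\,k_\tau^*(0)\ge\phi(0;1+e^2)\int_0^1f(t-u)\,dt\ge cf(-u)\ge c\,w(1-w).
\]
Now \eqref{shiftstar} with $t=z$ gives $k^*_\tau(z)\ge c(1-w)(1+|z|)^{-d}\ge c(1-w)e^{-z^2/4}$, as required.
\end{proof}

\begin{lemma}\label{lem-ratio}
Under Assumption 1, the ratio $\Delta(\tau)/w(\tau)$ is non-increasing in $\tau$. If $\eta\in(0,1)$, $\tau\le1$ and $\Delta(\tau)=\eta/p$, then $1/w(\tau)\le C_\eta\,p_a$, where $C_\eta$ depends only on $f$ and $\eta$.
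\end{lemma}

\begin{proof}
We have
\begin{equation}\label{ratio}
\frac\Delta w=1+\frac{f(-u)}{w}\int_0^\infty e^{-2t}\,\frac{f(-u-t)}{f(-u)}\,dt .
\end{equation}
By log-concavity both fractions on the right are non-increasing in $u$. By \eqref{fbasic} they are at most $2a$ and $e^{2at}$ respectively, and $w(\tau)\ge w(1)\tau^{2a}$ for $\tau\le1$.

If $a<1$, then \eqref{ratio} is at most $1/(1-a)$, which proves the claim.

If $a>1$, then $\E\lambda^2<\infty$ and $\eta/p\le\tau^2\E\lambda^2$. So $w(\tau)\ge c(\eta/p)^a$.

If $a=1$, split the integral in \eqref{ratio} at $t=|u|$ to obtain $\Delta\le w+2|u|w+\tau^2\le C(1+|u|)w$. Also $\eta/p\le\tau\,\E\lambda$ with $\E\lambda<\infty$, so $|u|\le\log(Cp/\eta)$. The claim follows.
\end{proof}

\subsection{Results related to the marginal likelihood}

\begin{proof}[Proof of Lemma~\ref{lem-H}]
Fix $y$. Let $m_\tau$ be the marginal density given $\tau$, and let $m^*_{j,\tau}$ be the marginal density given $\tau$ and the event $\{\tau\lambda_j>1\}$. With $\tau=e^u$, define
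\[
Q(u)=\frac{g(u)\,m_\tau(y)}{m(y)},\qquad Q_j(u)=\frac{g(u)\,m^*_{j,\tau}(y)}{m(y)} .
\]
Thus $Q$ is the posterior density of $u$, and $wQ_j=P(\tau\lambda_j>1\mid y,\tau)\,Q$.

\textbf{Step-1.} We reduce to one coordinate. Condition on $\tau$ and on $(\beta_k,\lambda_k)_{k\ne j}$. Put $\widetilde y=y-\sum_{k\ne j}\beta_kx_k$ and $z_j=x_j^\top\widetilde y$. Since $\|x_j\|=1$, the likelihood equals $\phi(z_j-\beta_j)$ times a factor which depends only on the component of $\widetilde y$ orthogonal to $x_j$. This has two consequences.

First, replacing $y$ by $y-tx_j$ changes $z_j$ to $z_j-t$ and leaves that factor unchanged. Integrate out $\beta_j$, apply \eqref{shift}, and then integrate out the other coordinates. We obtain $m_\tau(y-tx_j)\le C(1+|t|)^dm^*_{j,\tau}(y)$, and hence
\begin{equation}\label{HQ}
H_j(y)\le C\int_\R Q_j(u)\,du .
\end{equation}

Second, the conditional posterior law of $\lambda_j$ is $P_{z_j,\tau}$. Averaging \eqref{score} gives constants $c_1$ and $C_1$ such that, for all $j$ and all $k\ne j$,
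\begin{align}
\E\{h(\log\lambda_j)\mid y,\tau\}&\ge c_1P(\tau\lambda_j>1\mid y,\tau)-C_1\Delta,\label{s1}\\
\E\{h(\log\lambda_k)\mid y,\tau,\ \tau\lambda_j>1\}&\ge-C_1\Delta .\label{s2}
\end{align}

\textbf{Step-2.} We derive two differential inequalities. In the variables $s_k=\log(\tau\lambda_k)$,
\[
m_\tau(y)=\int_{\R^p}M(s)\prod_{k=1}^pf(s_k-u)\,ds,
\]
where $M(s)$ is the $\mathcal N_n(0,I_n+\sum_ke^{2s_k}x_kx_k^\top)$ density at $y$. The function $w\,m^*_{j,\tau}(y)$ is the same integral over $\{s_j>0\}$. Since $M$ is bounded and $f'$ is integrable, both integrals have bounded continuous derivatives in $u$, obtained by inserting the factor $\sum_kh(s_k-u)$. In particular $Q'$ is integrable and $Q$ vanishes at $\pm\infty$.

We have $Q'/Q=g'/g+\sum_j\E\{h(\log\lambda_j)\mid y,\tau\}$, so \eqref{s1} gives
\begin{equation}\label{ode1}
c_1w\sum_{j=1}^pQ_j\le Q'+(A+C_1p\Delta)\,Q .
\end{equation}
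On $\{\tau\lambda_j>1\}$ we have $h(\log\lambda_j)\ge h(-u)$. So \eqref{s2} and \eqref{fbasic} give
\begin{equation}\label{ode2}
\frac{Q_j'}{Q_j}\ge\frac{g'}{g}-\{2a-h(-u)\}-C_1p\Delta .
\end{equation}

\textbf{Step-3.} We dispose of very small $\tau$. Choose $\eta\in(0,1)$ so small that $C_1\eta\le\delta/4$, and that $\Delta(\tau)\le\eta$ implies both $\tau\le\delta$ and $2a-h(-u)\le\delta/4$. This choice depends only on $f$ and $\delta$. Define $u_*$ by $\Delta(e^{u_*})=\eta/p$, and let $w_*=w(e^{u_*})$.

By \eqref{ode2} and Assumption 2, $Q_j'/Q_j\ge\delta/2$ on $(-\infty,u_*]$. Summing over unit intervals,
\[
\int_{-\infty}^{u_*}Q_j\,du\le\frac1{1-e^{-\delta/2}}\int_{u_*-1}^{u_*}Q_j\,du .
\]
By \eqref{fbasic}, $w\ge e^{-2a}w_*$ on $[u_*-1,\infty)$. Consequently
\begin{equation}\label{smalltau}
\int_\R Q_j\,du\le C\int_\R\frac{w\,Q_j}{w+w_*}\,du .
\end{equation}

\textbf{Step-4.} Divide \eqref{ode1} by $w+w_*$ and integrate. Integration by parts and \eqref{fbasic} give
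\[
\int_\R\frac{Q'}{w+w_*}\,du=\int_\R\frac{f(-u)}{(w+w_*)^2}\,Q\,du\le\frac{2a}{w_*} .
\]
Moreover $p\Delta/(w+w_*)\le\eta/w_*$ everywhere. For $u\le u_*$ this holds because $p\Delta\le\eta$, and for $u\ge u_*$ because $\Delta/w$ is non-increasing. Since $\int Q=1$, it follows that
\[
\sum_{j=1}^p\int_\R\frac{w\,Q_j}{w+w_*}\,du\le\frac{2a+A+C_1\eta}{c_1w_*} .
\]
By Lemma~\ref{lem-ratio}, $1/w_*\le Cp_a$. Together with \eqref{HQ} and \eqref{smalltau}, this completes the proof.
\end{proof}

\subsection{Results related to a fixed mean vector}

\begin{proof}[Proof of Theorem~\ref{thm-fixed}]
Inequality \eqref{fixed-a} follows from \eqref{basic} and Corollary~\ref{cor-res}. For the other two we use
\begin{equation}\label{polar}
\|\hmu-\mu\|^2=\|\mu-X\beta\|^2+2\ip{\hmu-X\beta}{\hmu-\mu}-\|\hmu-X\beta\|^2 .
\end{equation}
By Lemma~\ref{lem-id} and Corollary~\ref{cor-res}, for every $b\in\R^p$,
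\begin{equation}\label{twofacts}
\E_\mu\ip{\hmu}{\hmu-\mu}\le A,\qquad
\E_\mu\ip{Xb}{\mu-\hmu}=\E_\mu\ip{b}{r(Y)}\le\|b\|_* .
\end{equation}
Taking $b=\beta$ and dropping the last term of \eqref{polar} proves \eqref{fixed-b}.

Now let $\gamma_S>0$. The formula $B(Xb)=b_S$ defines a linear map on the column space of $X$, of norm $1/\gamma_S$. Extend it by zero on the orthogonal complement, and put $J=XB$, so that $J\theta=\sum_{j\in S}\beta_jx_j$ under the prior.

Write the prior coefficients as $\beta_j=\tau e^{v_j}\zeta_j$, with $v_j=\log\lambda_j$ and standard normal $\zeta_j$. For $j\in S$, the derivative
\[
\frac{\partial}{\partial v_j}\phi_n(y-\theta)=\beta_j\,x_j^\top(y-\theta)\,\phi_n(y-\theta)
\]
is bounded for fixed $y$, because $|\beta_j|\le\|\theta\|/\gamma_S$. Integrating by parts in $v_j$ and summing over $S$ gives
\[
\E\{\ip{J\theta}{y-\theta}\mid y\}=\sum_{j\in S}\E\{h(v_j)\mid y\}\le2aq .
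\]
By \eqref{tweedie}, the left side equals $\ip{J\hmu}{y-\hmu}-\dv(J\hmu)$. Stein's identity therefore yields
\begin{equation}\label{subset}
\E_\mu\ip{J\hmu}{\mu-\hmu}\le2aq .
\end{equation}

Returning to the fixed vector $\beta$ of the theorem, we decompose
\[
\hmu-X\beta=\hmu-J\hmu-X\beta_{S^c}+J(\hmu-X\beta).
\]
Let $U=\{X^\top(\hmu-\mu)\}_S$. The last term satisfies
\[
2\ip{J(\hmu-X\beta)}{\hmu-\mu}=2\ip{B(\hmu-X\beta)}{U}\le\|\hmu-X\beta\|^2+\gamma_S^{-2}\|U\|^2 .
\]
Inserting this, \eqref{twofacts} and \eqref{subset} into \eqref{polar}, we get
\[
R(\mu)\le\|\mu-X\beta\|^2+2A+4aq+2\|\beta_{S^c}\|_*+\gamma_S^{-2}\,\E_\mu\|U\|^2 .
\]
Finally $U=(X^\top\epsilon)_S-r(Y)_S$. By Corollary~\ref{cor-res}, Minkowski's inequality and $q!\ge(q/e)^q$,
\[
(\E_\mu\|U\|^2)^{1/2}\le\sqrt q+\Big(\sum_{k\le q}t_k^2\Big)^{1/2}
\le\sqrt q\,\Big\{1+\sqrt{2\log(ep_a/q)}+C_0\Big\}\le\sqrt q\,(t_q+3).
\]
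This proves \eqref{fixed-c}.
\end{proof}

\subsection{Results related to the Bayes risk}

Averaging \eqref{basic} over $\beta^0$ gives
\begin{equation}\label{avg}
\RFB\le A+\sum_{j=1}^p\E\{\beta_j^0\,r_j(Y)\}.
\end{equation}
We bound the sum with two elementary facts.

First, let $\xi$ be standard normal and let $\chi$ satisfy $\E\chi(\xi)=0$ and $\E\chi_+(\xi)>0$. Let $\xi'$ be independent of everything else, with density $\chi_-\phi/\E\chi_+(\xi)$. Whenever $\chi(\xi)\Lambda(\xi)$ is integrable,
\begin{equation}\label{resample}
\E\{\chi(\xi)\Lambda(\xi)\}=\E\big[\chi_+(\xi)\{\Lambda(\xi)-\Lambda(\xi')\}\big].
\end{equation}

Second, let $W_1,\dots,W_p$ be non-negative square integrable random variables, with any dependence on $Y$, and let $K>0$ be a number. From $\log z\le z$ we get $W_j\log H_j\le W_j\log(p_aW_j/K)+KH_j/p_a$. By Lemma~\ref{lem-H},
\begin{equation}\label{logsum}
\sum_j\E\{W_j\log H_j(Y)\}\le\sum_j\E\Big\{W_j\log\frac{p_aW_j}{K}\Big\}+CK .
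\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-ideal}]
If $D=0$, then $\beta^0=0$ and \eqref{avg} gives the result. So let $D>0$.

\textbf{Step-1.} Fix $j$ and put $\xi_j=\sigma_jx_j^\top V^{-1}Y$. This variable is standard normal and $\Cov(Y,\xi_j)=\sigma_jx_j$. Hence $Y^{(j)}=Y-\sigma_j\xi_jx_j$ is independent of $\xi_j$. Under \eqref{gauss},
\[
\E(\beta_j^0\mid Y)=\psi_j^2x_j^\top V^{-1}Y=\ell_j\sigma_j\xi_j .
\]
Let $\Lambda(z)=-\log m(Y^{(j)}+\sigma_jzx_j)$. By \eqref{tweedie}, $\Lambda'(\xi_j)=\sigma_jr_j(Y)$. Conditioning on $Y^{(j)}$ and integrating by parts, we obtain
\[
\E\{\beta_j^0r_j(Y)\}=\ell_j\,\E\{\xi_j\Lambda'(\xi_j)\}=\ell_j\,\E\{(\xi_j^2-1)\Lambda(\xi_j)\}.
\]

\textbf{Step-2.} Apply \eqref{resample} conditionally on $Y^{(j)}$, with $\chi(z)=z^2-1$. Put $\omega_j=(\xi_j^2-1)_+$. Then $\E\omega_j=2\phi(1)=c_*$ and $|\xi'|\le1$. By \eqref{Hj} and $\sigma_j\ge1$,
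\begin{align*}
\Lambda(\xi_j)-\Lambda(\xi')&=\log\frac{m\{Y-\sigma_j(\xi_j-\xi')x_j\}}{m(Y)}\\
&\le\log H_j(Y)+d\log\sigma_j+d\log(2+|\xi_j|).
\end{align*}
Therefore
\begin{equation}\label{perj}
\E\{\beta_j^0r_j(Y)\}\le\E\{\ell_j\omega_j\log H_j(Y)\}+\ell_j(c_*d\log\sigma_j+C).
\end{equation}

\textbf{Step-3.} Use \eqref{logsum} with $W_j=\ell_j\omega_j$ and $K=D$. Since $\E(\omega_j\log\omega_j)$ is a finite absolute constant,
\[
\sum_j\E\{\ell_j\omega_j\log H_j(Y)\}\le c_*\sum_j\ell_j\log\frac{p_a\ell_j}{D}+CD .
\]
With \eqref{avg} and \eqref{perj}, this proves \eqref{ideal-a}. Inequality \eqref{ideal-b} follows from $\ell_j\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-BO}]
Revealing the variances cannot increase the Bayes risk, so $\E D\le\RBO$. Comparison with least squares gives $\RBO\le p\le p_a$. By \eqref{sigma}, $d\log\sigma\le(a+\frac12)\log(1+\psi^2\rho)$. For any $b\ge1$, the function $z\mapsto z\{\log(p_a/z)+b\}$ is concave and non-decreasing on $[0,p_a]$. Apply \eqref{ideal-b} conditionally on the variances, with $C\ge1$, and then use Jensen's inequality. This proves the displayed bound.

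The prior \eqref{twogroups} is the case $\psi_j=\psi\nu_j$. To obtain \eqref{headline}, put $a=1/2$ and $A=1$, and use $\rho\le p$, $c_*<1/2$ and $z\log(1/z)\le1/e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-smooth}]
Fix $j\in S$. The vector $Y^{(j)}=Y-\beta^0_jx_j$ is independent of $\xi_j$. Let $\Lambda(z)=-\log m(Y^{(j)}+b_je^{sz}x_j)$. Then $\Lambda'(\xi_j)=s\beta_j^0r_j(Y)$, and both $\Lambda$ and $\Lambda'$ grow at most exponentially. Hence
\[
s\,\E\{\beta_j^0r_j(Y)\}=\E\{\xi_j\Lambda(\xi_j)\}.
\]
Apply \eqref{resample} conditionally on $Y^{(j)}$, with $\chi(z)=z$. Here $\xi'\le0$ and $\E(\xi_j)_+=(2\pi)^{-1/2}$. When $\xi_j>0$ we have $0\le e^{s\xi_j}-e^{s\xi'}\le e^{\xi_j}$, so that
\[
\Lambda(\xi_j)-\Lambda(\xi')\le\log H_j(Y)+d\log(1+|b_j|)+d\,\xi_j .
\]
Multiply by $(\xi_j)_+$, take expectations and sum over $S$. Then use \eqref{logsum} with $W_j=(\xi_j)_+\mathbf 1_{\{j\in S\}}$ and $K=q$. The result follows from \eqref{avg}.
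\end{proof}

\subsection{Results related to the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
We use the standard independent blocks prior; see \citet[Chapter 8]{johnstone}. Divide the coordinates into $q$ blocks of size $N$. In each block, independently, place one signal at a uniformly chosen position.

Fix $\eta\in(0,1)$. Suppose first that the signal in a block has a known value $b$ with $0<b\le(1-\eta)\sqrt{2\log N}$. The Bayes risk in that block is $b^2(1-\E\Pi)$, where $\Pi$ is the posterior probability of the true position. The posterior probability of a position increases with its observation. So $1/\Pi$ is at least the number of observations in the block which are no smaller than the one at the true position.

Let $z_N=(1-\eta/2)\sqrt{2\log N}$. The observation at the true position is below $z_N$ with probability tending to one, uniformly in $b$. The number of null observations above $z_N$ is binomial with mean tending to infinity. Hence $\E\Pi\to0$ uniformly in $b$. By symmetry the same holds for negative $b$.

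(i) Give every signal the value $b=(1-\eta)\sqrt{2\log N}$. The Bayes risk is $(1-o(1))qb^2$, so $\widetilde\mu$ has at least this risk for some choice of positions. For every choice,
\[
\|\beta\|_*=b\sum_{k\le q}t_k=(1+o(1))\,qb\sqrt{2\log N}.
\]
Letting $\eta\to0$ sufficiently slowly proves (i).

(ii) Give the signals independent $\mathcal N(0,\log N)$ values. Revealing the values, but not the positions, can only lower the Bayes risk. With $\xi$ standard normal, the Bayes risk is therefore at least
\[
(1-o(1))\,q\log N\ \E\big[\xi^2\mathbf 1_{\{\xi^2\le2(1-\eta)^2\}}\big],
\]
and the expectation equals $P\{\chi_3^2\le2(1-\eta)^2\}$. So $\widetilde\mu$ has at least this risk conditionally on some choice of positions. Given the positions, the prior has the form \eqref{gauss} with $D=q\log N/(1+\log N)$. Thus $D\log(p/D)=(1+o(1))\,q\log N$. Letting $\eta\to0$ sufficiently slowly proves (ii).
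\end{proof}

\end{document}
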